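# Scaling Laws Beyond Linear Features: Activations, Parameters, and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of large models tends to fall as a power of the model size $M$ and the data size $N$. Lin et al. (2024) proved such a law for one-pass stochastic gradient descent (SGD) on $M$ linear sketches of Gaussian covariates with eigenvalues $i^{-a}$. There the approximation error is $\Theta(M^{-(a-1)})$ and the variance error is negligible. They asked what happens in random feature models.

We extend their theorem to a class of activations that contains the identity, ReLU, GELU, SiLU and softplus. For ReLU, the approximation error is $\Theta(M^{-(a-1)/a}\log^{-3(a-1)/2}M)$ and the variance error can dominate. With label noise, the compute-optimal exponent drops from $\frac{a-1}{a+1}$ to $\frac{a-1}{3a-1}$. GELU keeps the exponents of the linear model. SiLU and softplus have the ReLU exponents when $a<2$ and the linear exponents when $a>2$.

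## 1 Introduction

Neural scaling laws (Kaplan et al., 2020; Hoffmann et al., 2022) model the risk of a network with $M$ parameters, trained on $N$ samples, as
$$\mathcal R(M,N)\approx\mathcal R^*+c_1M^{-a_1}+c_2N^{-a_2}.$$
Lin et al. (2024) derived this form for a linear predictor on a Gaussian sketch of the covariates. For covariance eigenvalues $i^{-a}$, an isotropic prior and initial stepsize $\gamma$, their main theorem gives
$$\mathcal R(M,N)-\mathcal R^*\asymp M^{-(a-1)}+\tau^{-(a-1)/a},\qquad \tau:=\gamma N/\log_2N.\tag{1}$$
No term grows with $M$, because SGD keeps the variance error below the other errors.

**A question.** A neural network applies an activation to its random projections. Does (1) survive this step? Random feature models are the first open direction named by Lin et al. (2024). Their proof does not carry over: it needs Gaussian features both to control the approximation error and to analyze SGD.

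**Our answer.** We prove upper and lower risk bounds for a class of activations, with (1) as the case of the identity (Theorem 5.1). For ReLU and noise variance $\sigma^2$, they become
$$\mathcal R(M,N)-\mathcal R^*\asymp\big(M\log^{3a/2}M\big)^{-(a-1)/a}+\tau^{-(a-1)/a}+\sigma^2\,\tilde\Theta\Big(\frac{\min\{M,\tau\}}N\Big).$$
An activation follows the linear law if its Fourier transform decays faster than every $\exp(-C|\eta|^{2/a})$. It follows the ReLU law if the decay is slower than all of these. With an isotropic prior, constant noise and a tuned stepsize, the exponents are:

| Activation | in $M$ | in $N$ | in compute $MN$ |
|---|---|---|---|
| identity (Lin et al., 2024) | $a-1$ | $\frac{a-1}{a}$ | $\frac{a-1}{a+1}$ |
| GELU; SiLU and softplus for $a>2$ | $a-1$ | $\frac{a-1}{a}$ | $\frac{a-1}{a+1}$ |
| ReLU; SiLU and softplus for $a<2$ | $\frac{a-1}{a}$ | $\frac{a-1}{2a-1}$ | $\frac{a-1}{3a-1}$ |

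We assume nothing about the spectrum or the concentration of the nonlinear features, and we do not replace them by Gaussian surrogates.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $c,C$ are positive constants that may change between lines. They depend only on the activation, the constants in our assumptions, and the parameters $q,\varepsilon$ below. The symbol $\tilde\Theta$ hides logarithmic factors. We write $X=t^{p+o(1)}$ if $t^{p-\varepsilon}\lesssim X\lesssim t^{p+\varepsilon}$ for each fixed $\varepsilon>0$. The $j$-th largest eigenvalue is $\mu_j(\cdot)$, and $\log$ is the natural logarithm.

## 2 Related work

**Theory of scaling laws.** Solvable models with power-law covariates were studied by Maloney et al. (2022), Bordelon et al. (2024) and Paquette et al. (2024). Later work treats data reuse (Lin et al., 2025), stepsize schedules (Li et al., 2025), batch schedules (Chen et al., 2026) and signSGD (Kim et al., 2026). These analyses use linear features or place the power law directly in feature space. Random feature bounds such as those of Rudi and Rosasco (2017) and Defilippis et al. (2024) also start from conditions in feature space.

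**Nonlinear features of power-law data.** Wortsman and Loureiro (2025) describe the spectrum of polynomial kernels, and give a risk formula when $a<1$. The closest work is Paquette et al. (2026), who find the spectrum of polynomial random features for $a>1$. They leave open both classical activations and scaling laws for the test error. Our subject is the test error. Eigenvalues alone do not determine it, since it also depends on how the target lies relative to the random span of the features.

**Origins of the techniques.** The idea that high-degree Hermite components act as a ridge penalty comes from high-dimensional analyses (Mei et al., 2022). Diagonal dominance of Hadamard powers was used by Nguyen and Mondelli (2020). Our approximation upper bound combines rank-one resolvent updates (Srivastava and Vershynin, 2013), the determinant potential (Abbasi-Yadkori et al., 2011) and a small-ball argument (Koltchinskii and Mendelson, 2015). Our SGD analysis adapts the covariance recursion of Jain et al. (2017) and Wu et al. (2022), and the comparator inequality of Cesa-Bianchi et al. (1996).

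## 3 Setup

Let $x\in\ell^2$ be a covariate with covariance $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$, and let $y$ be its label. Draw independent standard Gaussian sequences $s_1,\dots,s_M$, which we call the sketch. For an activation $\phi$, define
$$F(x):=M^{-1/2}\big(\phi(\langle s_l,x\rangle)\big)_{l\le M},\qquad \mathcal R_M(v):=\mathbb E(\langle v,F(x)\rangle-y)^2 .$$
If $\phi(t)=t$, then $F(x)=Sx$ for a matrix $S$ with independent $\mathcal N(0,1/M)$ entries. This is the model of Lin et al. (2024).

We use their algorithm. Put $N_{\rm eff}:=N/\log_2N$ and $\tau:=\gamma N_{\rm eff}$. Starting at $v_0=0$, with independent samples, run
$$v_t=v_{t-1}-\gamma_t\big(\langle v_{t-1},F(x_t)\rangle-y_t\big)F(x_t),\qquad \gamma_t=\gamma2^{-\lfloor t/N_{\rm eff}\rfloor},\quad t\le N.$$
Throughout, $M\ge2$, $N\ge4$ and $\tau\ge2$.

**Risk decomposition.** Let $w^*$ be the true parameter, $\sigma^2$ the noise variance, and $L(v):=\mathcal R_M(v)-\sigma^2$. Let $\bar v_N$ be the mean of $v_N$ over the samples, and let $\Sigma:=\mathbb E_xF(x)F(x)^\top$. Define
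$$\mathsf{Approx}:=\mathbb E_{w^*}\min_vL(v),\qquad \mathsf{Bias}:=\mathbb E_{w^*}L(\bar v_N)-\mathsf{Approx},$$
$$\mathsf{Var}:=D/N_{\rm eff},\qquad D:=\sum_{j\le M}\min\{1,\tau\mu_j(\Sigma)\}^2 .$$
The expectation $\mathbb E\mathcal R_M(v_N)$ is over $w^*$ and the samples. Probabilities in the theorems refer to the sketch.

## 4 Scaling laws

**Assumption 1 (Distributional conditions).** We have $x\sim\mathcal N(0,H)$ and $y=\langle w^*,x\rangle+\zeta$. Given $(x,w^*)$, the noise $\zeta$ has mean zero and variance $\sigma^2$, where $0\le\sigma^2\lesssim1$.

**Assumption 2 (Power-law spectrum and source condition).** For some $a>1$ and $1<b<a+1$,
$$\lambda_i\asymp i^{-a},\qquad \omega_i:=\lambda_i\mathbb E(w_i^*)^2\asymp i^{-b},\qquad \mathbb Ew_i^*w_j^*=0\quad(i\ne j).$$

The isotropic prior has $b=a$. We write $\alpha:=(b-1)/a\in(0,1)$.

**Theorem 4.1 (Scaling law for ReLU).** Let Assumptions 1 and 2 hold, let $\phi(t)=\max\{t,0\}$, and put $M_{\rm eff}:=M\log^{3a/2}M$. Fix $q>0$. If $\gamma\le c/\log N$, then with probability at least $1-CM^{-q}$:

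1. $\mathsf{Approx}\asymp M_{\rm eff}^{-\alpha}$.
2. $\mathbb E\mathcal R_M(v_N)-\sigma^2\asymp M_{\rm eff}^{-\alpha}+\tau^{-\alpha}+\sigma^2\mathsf{Var}$.
3. With $J:=\min\{M,\tau\}$,
$$M\min\{1,\tau/M_{\rm eff}\}^2+J/\log^CJ\ \lesssim\ N_{\rm eff}\mathsf{Var}\ \lesssim\ J .$$

In particular, $\mathsf{Var}\asymp M/N_{\rm eff}$ when $\tau\gtrsim M_{\rm eff}$. The law is therefore explicit up to constant factors in that regime, and for all $M,N$ when $\sigma=0$. The lower bound in part 1 applies to every method of choosing $v$.

**Optimal stepsize.** Let $\sigma^2\asymp1$. At the largest allowed stepsize, the reducible risk is $\tilde\Theta(M^{-\alpha}+\min\{M,N\}/N)$. This first falls and then rises with $M$, so the variance error is visible. The choice $\tau\asymp N^{1/(1+\alpha)}$ is optimal up to logarithms and gives
$$\mathbb E\mathcal R_M(v_N)-\sigma^2=\tilde\Theta\big(M^{-\alpha}+N^{-\alpha/(1+\alpha)}\big).$$
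Wide ReLU models thus need a polynomially small stepsize.

**Allocation of data and model sizes.** Let $\sigma^2\asymp1$ and impose a budget $MN\le\mathcal C$. Optimizing either the upper or the lower bound of Theorem 4.1 gives
$$\Theta\Big(\big(\mathcal C\log^{3a-1}\mathcal C\big)^{-\alpha/(2+\alpha)}\Big),\qquad\text{at }M=\tilde\Theta(\mathcal C^{1/(2+\alpha)}).\tag{2}$$
For $\sigma=0$, the optimum is the equal split $M,N=\tilde\Theta(\sqrt{\mathcal C})$, whatever $a$ and $b$ are.

### 4.1 Scaling law under other activations

**Assumption 3 (Activation).** For some $\beta\ne0$ and some nonincreasing $m$ with $0\le m(\eta)\lesssim\eta^{-2}$,
$$\phi(t)=\phi(0)+\beta t+\int_0^\infty(1-\cos\eta t)\,m(\eta)\,d\eta .$$

The identity has $m=0$. The activations below have $\beta=1/2$, and $\pi\eta^2m(\eta)$ is the Fourier transform of $\phi''$.

| | $\phi(t)$ | $m(\eta)$ |
|---|---|---|
| ReLU | $\max\{t,0\}$ | $1/(\pi\eta^2)$ |
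| softplus | $\log(1+e^t)$ | $1/(\eta\sinh\pi\eta)$ |
| SiLU | $t/(1+e^{-t})$ | $\pi\cosh(\pi\eta)/\sinh^2(\pi\eta)$ |
| GELU | $t\,\mathbb P(\mathcal N(0,1)\le t)$ | $(1+\eta^{-2})e^{-\eta^2/2}/\pi$ |

Call $\phi$ *smooth* if $\eta^{-2/a}\log(1/m(\eta))\to\infty$ as $\eta\to\infty$, and *rough* if the limit is $0$. GELU is smooth for every $a>1$. SiLU and softplus are smooth for $a>2$ and rough for $a<2$.

**Theorem 4.2 (Smooth and rough activations).** Let Assumptions 1–3 hold and fix $q>0$. If $\gamma\le c/\log N$, then with probability at least $1-CM^{-q}$,
$$\mathbb E\mathcal R_M(v_N)-\sigma^2\asymp\begin{cases}M^{-(b-1)+o(1)}+\tau^{-\alpha}+\sigma^2\min\{M,\tau^{1/a}\}^{1+o(1)}/N_{\rm eff},&\phi\text{ smooth},\\[2pt] M^{-(b-1)/a+o(1)}+\tau^{-\alpha}+\sigma^2\min\{M,\tau\}^{1+o(1)}/N_{\rm eff},&\phi\text{ rough}.\end{cases}$$
In each case the first term is the order of $\mathsf{Approx}$.

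## 5 Risk bounds under a general activation

Both theorems follow from one bound, in which the activation enters through its high-frequency energy:
$$h(\xi):=\int_\xi^\infty m(\eta)^2d\eta,\qquad h_c(t):=h\big(1+c\log^{a/2}t\big).$$

**Theorem 5.1 (General bounds).** Let Assumptions 1–3 hold and fix $q,\varepsilon>0$. There are constants $c,C$ with the following property. Put
$$\kappa_-:=M^{-a}+\frac{h_C(M)}M,\qquad \kappa_+:=M^{-a+\varepsilon}+\frac{h_c(M)}M,\qquad J:=\min\{M,\tau\}.$$
If $\gamma\le c/\log N$, then with probability at least $1-CM^{-q}$:

1. $\kappa_-^\alpha\lesssim\mathsf{Approx}\lesssim\kappa_+^\alpha$.
2. $\kappa_-^\alpha+\tau^{-\alpha}+\sigma^2\mathsf{Var}\lesssim\mathbb E\mathcal R_M(v_N)-\sigma^2\lesssim\kappa_+^\alpha+\tau^{-\alpha}+\sigma^2\mathsf{Var}$.
3. $D\lesssim\min\{M,\ \tau^{1/a+\varepsilon}+\tau h_c(\tau)\}$, and
$$D\gtrsim\min\{M,\tau^{1/a}\}+M\min\Big\{1,\frac{\tau h_C(M)}M\Big\}^2+\frac{J\,h_C(J)^4}{\log^CJ}.$$

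If $\phi(t)=t$, these bounds hold with $\varepsilon=0$, for all $\gamma\le c$, with probability at least $1-Ce^{-cM}$.

The last statement recovers the risk laws in Theorems 4.1 and 4.2 of Lin et al. (2024) for homoscedastic noise. Informally, $M$ features can cancel one another's nonlinearity only up to frequency $\log^{a/2}M$. The remaining energy acts as a ridge penalty on the linear part.

## 6 Conclusion

The scaling exponents of sketched linear regression persist under smooth activations. Under rough activations, including ReLU, the exponent in $M$ is divided by $a$, and SGD no longer hides the variance unless its stepsize is tuned.

Some gaps remain. Nonlinear activations require $\gamma\lesssim1/\log N$ in our proof. The ReLU variance is evaluated only up to logarithms when $\tau\ll M_{\rm eff}$. Our bounds do not determine the exponents of SiLU and softplus at $a=2$. Activations with a nonlinear odd part, such as $\tanh$, are not covered.

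# Appendix

## A Preliminary

Assumptions 1–3 are in force. We may assume that $M$ exceeds any given constant, by enlarging $C$ in the failure probability. "With high probability" means with probability at least $1-CM^{-q}$.

### A.1 Additional notation

Write $x=H^{1/2}z$ with $z$ a standard Gaussian sequence. Put $u_l:=H^{1/2}s_l\sim\mathcal N(0,H)$, $r_l:=\|u_l\|$ and $\rho_{ll'}:=\langle u_l,u_{l'}\rangle/(r_lr_{l'})$. The letter $u$ denotes a fresh copy of $u_l$.

We work in $L^2(z)$, in which the coordinates $z_i$ are orthonormal. For an operator $Q$, write $Q_{ij}:=\langle z_i,Qz_j\rangle$. Let $f_u:=\phi(\langle u,z\rangle)$ and $f^*:=\langle w^*,x\rangle$. Assumption 3 gives $|\phi(t)|\lesssim1+|t|$, so the following operators have finite trace:
$$T_M:=\frac1M\sum_lf_{u_l}\otimes f_{u_l},\qquad T:=\mathbb ET_M,\qquad W:=\mathbb Ef^*\otimes f^*=\sum_i\omega_i\,z_i\otimes z_i .$$
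The nonzero eigenvalues of $T_M$ and $\Sigma$ agree, and $L(v)=\|\langle v,F\rangle-f^*\|^2$. For $\kappa>0$, define
$$\Phi(\kappa):=\mathbb E_{w^*}\min_v\{L(v)+\kappa\|v\|^2\}=\operatorname{tr}\big(W(I+T_M/\kappa)^{-1}\big),\qquad\Lambda(\kappa):=\log\det(I+T/\kappa).$$

Let $\mathrm{he}_k$ be the orthonormal Hermite polynomials, and put $c_k(r):=\mathbb E\,\phi(rg)\mathrm{he}_k(g)$ for $g\sim\mathcal N(0,1)$. Since $\phi(t)-\beta t$ is even, the degree-one part of $f_u$ is $\beta\langle u,z\rangle$. The Hermite expansion gives
$$M\Sigma=\sum_{k\ge0}\Delta_k\Omega_k\Delta_k,\qquad\Delta_k:=\operatorname{diag}(c_k(r_l)),\quad\Omega_k:=(\rho_{ll'}^k)_{l,l'}\succeq0.\tag{3}$$
The term $k=1$ equals $M\beta^2SHS^\top$.

We have $\mathbb Ee^{\mathrm itg}\mathrm{he}_k(g)=(\mathrm it)^ke^{-t^2/2}/\sqrt{k!}$. Hence, for even $k\ge2$,
$$|c_k(r)|=\int_0^\infty m(\eta)\frac{(r\eta)^ke^{-r^2\eta^2/2}}{\sqrt{k!}}\,d\eta\ \gtrsim\ \frac{m(2\sqrt k/r)}{r\,k^{1/4}}.\tag{4}$$
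For the inequality, restrict to $r\eta\in[\sqrt k,\sqrt k+1]$, where the fraction is $\gtrsim k^{-1/4}$ by Stirling's formula.

### A.2 Stepsizes

Write $n:=N_{\rm eff}\ge2$ and $\gamma_0:=\gamma$. Put $\Gamma_t:=\sum_{t<j\le N}\gamma_j$ and $p_t(\lambda):=\prod_{t<j\le N}(1-\gamma_j\lambda)$. The schedule satisfies $\gamma2^{-t/n}\le\gamma_t\le2\gamma2^{-t/n}$, and:

- $\Gamma_t\le3n\gamma_t$ for all $t$;
- $\Gamma_t\ge n\gamma_t/4$ for $t\le N-n$;
- $\gamma_t\le4\gamma/N$ for $t>N-n$.

In particular, $\tau/4\le\Gamma_0\le3\tau$.

**Lemma A.1.** If $0\le\gamma\lambda\le1/2$, then $\gamma_t\lambda p_t(\lambda)\le4/n$ for all $t$, and
$$V(\lambda):=\sum_{t=1}^N\big(\gamma_t\lambda p_t(\lambda)\big)^2\asymp\min\{1,\tau\lambda\}^2/n .$$

*Proof.* We have $e^{-2\lambda\Gamma_t}\le p_t\le e^{-\lambda\Gamma_t}$, so the last two items give the first claim. Since $\sum_t\gamma_t\lambda p_t=1-p_0\le1$, it follows that $V\le4/n$. Also $V\le\lambda^2\gamma\Gamma_0\le3(\tau\lambda)^2/n$.

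For the lower bound, first let $\tau\lambda\le1$. Then $p_t\ge e^{-6}$, and $\gamma_t\ge\gamma/2$ for $t\le n$. These terms suffice.

If $\tau\lambda>1$, put $t_0:=n\log_2(\tau\lambda)\in(0,N-n]$. Each integer $t\in[t_0,t_0+n]$ has $\gamma_t\lambda\in[1/(2n),2/n]$ and $p_t\ge e^{-12}$. There are at least $n/2$ of them. ∎

### A.3 Bias-variance decomposition

**Lemma A.2.** Let $R^2:=C\log N$, or $R^2:=C$ if $\phi(t)=t$. With probability at least $1-e^{-cM}$, we have $\max\{1,\operatorname{tr}\Sigma\}\le R^2$ and, for every $v$ and every linear function $g$ of $z$,
$$\mathbb E_x\|F\|^2(\langle v,F\rangle-g)^2\le R^2\|\langle v,F\rangle-g\|^2+N^{-2}(\|v\|^2+\|g\|^2).\tag{5}$$

*Proof.* By Lemma F.1 we may assume $M^{-1}\sum_lr_l^2\lesssim1$. Then $\|F\|^2\lesssim1+M^{-1}\sum_l\langle u_l,z\rangle^2$ has sub-exponential norm $O(1)$.

Split the expectation according to whether $\|F\|^2\le R^2$. By Cauchy–Schwarz, the part with $\|F\|^2>R^2$ is at most $Ce^{-cR^2}(\|v\|^2+\|g\|^2)$. This gives (5).

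For $\phi(t)=t$, all variables are jointly Gaussian. The left side of (5) is then at most $3\operatorname{tr}(\Sigma)\|\langle v,F\rangle-g\|^2$. ∎

**Theorem A.3.** On the event of Lemma A.2, if $\gamma R^2\le1/4$, then
$$\mathsf{Approx}+\mathsf{Bias}+\sigma^2\mathsf{Var}\ \lesssim\ \mathbb EL(v_N)\ \lesssim\ \Phi(1/\tau)+1/\tau+\sigma^2\mathsf{Var}.$$

*Proof.* Fix $w^*$. Write $v_t=v_t'+v_t''$, where $v_t'$ is trained on the labels $f^*(x_t)$ and $v_t''$ on the labels $\zeta_t$. Given the covariates, $v_N''$ has mean zero. Therefore
$$\mathbb EL(v_N)=L(\bar v_N)+\mathbb E\|v_N'-\bar v_N\|_\Sigma^2+\mathbb E\|v_N''\|_\Sigma^2 .$$

*First term.* The mean iterate follows population gradient descent, so $\langle\bar v_N,F\rangle-f^*=-p_0(T_M)f^*$. Since $p_0(\lambda)^2\le e^{-\tau\lambda/2}\le2/(1+\tau\lambda)$,
$$\mathsf{Approx}+\mathsf{Bias}=\operatorname{tr}\big(Wp_0(T_M)^2\big)\le2\Phi(1/\tau).\tag{6}$$

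*Second term.* Let $G_t$ be the expected squared norm of the stochastic gradient at step $t$ of $v'$. Unrolling the recursion writes $v_N'-\bar v_N$ as a sum of martingale differences. The $t$-th one is $-\gamma_tp_t(\Sigma)$ times the centered gradient. By Lemma A.1,
$$\mathbb E\|v_N'-\bar v_N\|^2_\Sigma\le\frac4n\sum_t\gamma_tG_t .$$
For a fixed comparator $v$, put $Z_t:=\mathbb E\|v_t'-v\|^2$, $L_t:=\mathbb EL(v_t')$ and $B:=\|v\|^2+\|f^*\|^2+\tau L(v)$. Convexity of $L$ and (5) give
$$Z_t\le Z_{t-1}-\gamma_t(L_{t-1}-L(v))+\gamma_t^2G_t,\qquad G_t\le R^2L_{t-1}+2N^{-2}(Z_{t-1}+B).$$
Thus
$$Z_t+\tfrac34\gamma_tL_{t-1}\le(1+N^{-2})Z_{t-1}+\gamma_tL(v)+N^{-2}B.$$
Iterating gives $\max_tZ_t+\sum_t\gamma_tL_{t-1}\lesssim B$, and hence $\sum_t\gamma_tG_t\lesssim R^2B$. The second term is therefore $\lesssim R^2B/n\le B/\tau$. Minimizing over $v$ and averaging over $w^*$ bounds it by $C(\Phi(1/\tau)+1/\tau)$.

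*Third term.* The matrix $\Xi_t:=\mathbb Ev_t''v_t''^\top$ satisfies
$$\Xi_t=\mathbb E(I-\gamma_tFF^\top)\Xi_{t-1}(I-\gamma_tFF^\top)+\gamma_t^2\sigma^2\Sigma .$$
Taking $g=0$ in (5) gives $\mathbb E\|F\|^2FF^\top\preceq R^2\Sigma+N^{-2}I$. So if $\Xi_{t-1}\preceq sI$ with $s\ge\gamma\sigma^2$, then $\Xi_t\preceq s(1+N^{-2})I$. By induction, $\Xi_t\preceq2\gamma\sigma^2I$ for $t\le N$. Now rewrite the recursion as
$$\Xi_t=(I-\gamma_t\Sigma)\Xi_{t-1}(I-\gamma_t\Sigma)+\gamma_t^2(\sigma^2\Sigma+X_t),$$
where
$$0\preceq X_t:=\mathbb E(FF^\top-\Sigma)\Xi_{t-1}(FF^\top-\Sigma)\preceq\sigma^2(\Sigma+N^{-2}I).$$
Unrolling gives
$$\sigma^2\sum_jV(\mu_j(\Sigma))\le\operatorname{tr}(\Sigma\Xi_N)\le2\sigma^2\sum_jV(\mu_j(\Sigma))+\sigma^2/N .$$
Lemma A.1 and $\sigma^2/N\lesssim1/\tau$ finish the proof. ∎

## B Proofs in Sections 4 and 5

**Proof of Theorem 5.1.** By Lemma C.2, $\Lambda(C_1\kappa_+)\le M/1000$ for a constant $C_1$. Apply Lemma C.1 at $\kappa=C_1\kappa_+$ and at $\kappa=C_1\kappa_++1/\tau$. Since $\Lambda$ decreases and $\Phi$ increases,
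$$\mathsf{Approx}\lesssim\kappa_+^\alpha,\qquad\Phi(1/\tau)\lesssim\kappa_+^\alpha+\tau^{-\alpha}.$$
Lemma C.4 completes part 1. Theorem A.3 and Lemma D.1 then give part 2, because $1/\tau\le\tau^{-\alpha}$. Part 3 is proved in Appendix E.

Now let $\phi(t)=t$. Then $h=0$ and $\Lambda(\kappa)=\sum_i\log(1+\lambda_i/\kappa)\lesssim\kappa^{-1/a}$, so we may take $\varepsilon=0$. Only the deterministic first step of Lemma C.4 is needed, and Lemma F.3 gives $D\asymp\min\{M,\tau^{1/a}\}$. Every event used has probability at least $1-Ce^{-cM}$, and $R^2$ is constant. ∎

**Proof of Theorem 4.1.** For ReLU, $h(\xi)=1/(3\pi^2\xi^3)$. Hence $h_c(t)\asymp h_C(t)\asymp\log^{-3a/2}t$. Apply Theorem 5.1 with $\varepsilon<1-1/a$, so that $\kappa_\pm\asymp1/M_{\rm eff}$. ∎

**Proof of Theorem 4.2.** For $\xi\ge1$,
$$m(\xi+1)^2\le h(\xi)\le m(\xi)\int_1^\infty m\lesssim m(\xi).\tag{7}$$
If $\phi$ is smooth, $h_c(t)$ therefore decays faster than every power of $t$. If $\phi$ is rough, $h_c(t)$ and $h_C(t)$ are $t^{o(1)}$. Substitute these into Theorem 5.1. ∎

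**Proof of (2).** Put $Z:=\mathcal C\log^{3a-1}\mathcal C$ and $J':=\min\{M_{\rm eff},\tau\}$.

If $N\le\mathcal C^{1/4}$, then $\tau^{-\alpha}$ already exceeds the claimed rate. Otherwise $\log N\gtrsim\log\mathcal C\ge\log M$, and part 3 of Theorem 4.1 gives $\mathsf{Var}\gtrsim J'^2/Z$. The reducible risk is then $\gtrsim J'^{-\alpha}+J'^2/Z\gtrsim Z^{-\alpha/(2+\alpha)}$.

The choice $\tau=M_{\rm eff}\asymp Z^{1/(2+\alpha)}$ and $N=\lfloor\mathcal C/M\rfloor$ attains this rate. ∎

## C Approximation error

### C.1 An upper bound

We first note that
$$\mathbb E\det(I+T_M/\kappa)\le e^{\Lambda(\kappa)}.\tag{8}$$
Indeed, let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues. By Cauchy–Binet in an eigenbasis of $T$, the Gram determinant of $k$ independent features has mean $k!\,e_k(T)$. Hence $\mathbb Ee_k(T_M)=M^{-k}\binom Mkk!\,e_k(T)\le e_k(T)$. Multiply by $\kappa^{-k}$ and sum over $k$.

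**Lemma C.1.** If $\Lambda(\kappa)\le M/1000$, then $\Phi(\kappa)\lesssim\kappa^\alpha$ with probability at least $1-Ce^{-cM}$.

*Proof.* Reveal the features one at a time. Define
$$Q_l:=\Big(I+\frac1{\kappa M}\sum_{j\le l}f_{u_j}\otimes f_{u_j}\Big)^{-1},\qquad\psi_l(u):=\frac{\langle f_u,Q_lf_u\rangle}{\kappa M}.$$
Put $P_l:=\mathbb P_u(\psi_l(u)>1)$ and $\Phi_l:=\operatorname{tr}(WQ_l)$. Both are nonincreasing in $l$, and $\Phi_M=\Phi(\kappa)$. Let $M_1:=\lfloor M/2\rfloor\ge M/3$.

*Step 1: most new features have small leverage.* We show that $\mathbb P(P_{M_1}>1/48)\le2e^{-cM}$.

Given the past, the event $\{\psi_l(u_{l+1})>1\text{ or }P_l\le1/48\}$ has probability at least $1/48$. By Azuma's inequality, it occurs for at least $M/288$ indices $l<M_1$, except with probability $e^{-cM}$. If also $P_{M_1}>1/48$, then
$$\det(I+T_M/\kappa)=\prod_{l<M}(1+\psi_l(u_{l+1}))\ge2^{M/288}.$$
By (8) and Markov's inequality, this has probability at most $e^{-cM}$.

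*Step 2: each later feature makes progress with constant probability.* Condition on $u_1,\dots,u_l$ with $P_l\le1/48$, and write $Q=Q_l$. If the next weight is $u$, the Sherman–Morrison formula gives
$$\Phi_l-\Phi_{l+1}=\frac{\|W^{1/2}Qf_u\|^2}{\kappa M(1+\psi_l(u))}.$$
The variable $X:=\|W^{1/2}Q\sum_ju^{(j)}z_j\|^2$, where $u^{(j)}$ are the coordinates of $u$, is a nonnegative Gaussian quadratic form. So $\mathbb EX^2\le3(\mathbb EX)^2$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$.

Since $f_u-f_{-u}=2\beta\langle u,z\rangle$, one of the two values $\|W^{1/2}Qf_{\pm u}\|^2$ is at least $\beta^2X$. By symmetry, $\|W^{1/2}Qf_u\|^2\ge\beta^2\mathbb EX/2$ with probability at least $1/24$. With probability at least $1/48$ we also have $\psi_l(u)\le1$, and then
$$\Phi_l-\Phi_{l+1}\ge\frac{\beta^2\,\mathbb EX}{4\kappa M}\ge\frac{\beta^2}{4\kappa M}\sum_i\omega_i\lambda_iQ_{ii}^2 .$$

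We have $\Phi_l=\sum_i\omega_iQ_{ii}\lesssim1$ and $0\le Q_{ii}\le1$. Choose $k\asymp\Phi_l^{-1/(b-1)}$ with $\sum_{i>k}\omega_i\le\Phi_l/2$. By Cauchy–Schwarz and $b<a+1$,
$$\frac{\Phi_l^2}4\le\Big(\sum_{i\le k}\frac{\omega_i}{\lambda_i}\Big)\sum_i\omega_i\lambda_iQ_{ii}^2\lesssim k^{1+a-b}\sum_i\omega_i\lambda_iQ_{ii}^2 .$$
So a successful step has $\Phi_l-\Phi_{l+1}\gtrsim\Phi_l^{1+1/\alpha}/(\kappa M)$. By convexity of $t\mapsto t^{-1/\alpha}$, it increases $\Phi_l^{-1/\alpha}$ by at least $c/(\kappa M)$.

*Step 3: counting.* On the event $P_{M_1}\le1/48$, Azuma's inequality gives at least $M/200$ successful later steps, except with probability $e^{-cM}$. Hence $\Phi_M^{-1/\alpha}\gtrsim1/\kappa$. ∎

**Lemma C.2.** For fixed $\theta\in(1/a,1)$ and all $\xi\ge1$, $\kappa>0$,
$$\Lambda(\kappa)\lesssim\kappa^{-\theta}e^{C\xi^{2/a}}+h(\xi)/\kappa .$$
Consequently, for small $c$ and large $C_1$,
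$$\Lambda(C_1\kappa_+)\le M/1000,\qquad\Lambda(1/\tau)\lesssim\tau^{1/a+\varepsilon}+\tau h_c(\tau).$$

*Proof.* Write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm hi}(t):=-\int_\xi^\infty\cos(\eta t)m(\eta)d\eta$.

*High frequencies.* Plancherel's theorem gives $\int\phi_{\rm hi}^2=\pi h(\xi)$. Over the joint law of $(u,z)$, the variable $\langle u,z\rangle$ has density at most $\mathbb E\|u\|^{-1}$, which is finite by Lemma F.2. Thus $\mathbb E\,\phi_{\rm hi}(\langle u,z\rangle)^2\lesssim h(\xi)$.

*Low frequencies.* Use the orthonormal basis $\mathrm{he}_\nu(z)=\prod_i\mathrm{he}_{\nu_i}(z_i)$, indexed by finitely supported multi-indices. Put $\chi_i(\eta):=2\eta^2\lambda_i/(1+2\eta^2\lambda_i)$. A Gaussian integral gives
$$\mathbb E_u\big|\langle e^{\mathrm i\eta\langle u,z\rangle},\mathrm{he}_\nu\rangle\big|^2=\prod_i\frac{(2\nu_i-1)!!}{\nu_i!}\cdot\frac{(\eta^2\lambda_i)^{\nu_i}}{(1+2\eta^2\lambda_i)^{\nu_i+1/2}}\le\prod_i\chi_i(\eta)^{\nu_i}.$$
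For $\eta\le\xi$ we have $\chi_i(\eta)\le\min\{1,C\eta^2\}\chi_i(\xi)$. Also $\int m(\eta)\min\{1,C\eta^2\}d\eta<\infty$. For $|\nu|\ge2$, Minkowski's inequality therefore yields
$$\mathbb E_u\langle\phi_{\rm lo}(\langle u,z\rangle),\mathrm{he}_\nu\rangle^2\lesssim\chi^\nu:=\prod_i\chi_i(\xi)^{\nu_i}.$$
The same bound holds for $|\nu|\le1$, where the left side is $O(1)$ or $\beta^2\lambda_i$.

Next,
$$\log\sum_\nu(\chi^\nu)^\theta=-\sum_i\log(1-\chi_i(\xi)^\theta)\lesssim\xi^{2/a}.$$
To see this, note that a term with $\xi^2\lambda_i\ge1$ is at most $\log(3\xi^2\lambda_i/\theta)\lesssim(\xi^2\lambda_i)^{1/(2a)}$. Any other term is $\lesssim(\xi^2\lambda_i)^\theta$. Each group sums to $O(\xi^{2/a})$.

*Combining.* Hadamard's inequality gives $\Lambda(\kappa)\le\sum_\nu\log(1+\langle\mathrm{he}_\nu,T\mathrm{he}_\nu\rangle/\kappa)$. Apply $\log(1+s+t)\le s^\theta/\theta+t$, with $s$ the low-frequency and $t$ the high-frequency contribution. This proves the first claim.

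For the consequences, choose $\theta$ and $\delta>0$ with $(a-\varepsilon)\theta+\delta\le1$ and $\theta+\delta\le1/a+\varepsilon$. For $t\in\{M,\tau\}$, take $\xi=1+c\log^{a/2}t$, with $c$ so small that $e^{C\xi^{2/a}}\lesssim t^\delta$. ∎

### C.2 A lower bound

Let $K:=\sum_{k\ge2}\Delta_k\Omega_k\Delta_k$ be the Gram matrix of the nonlinear parts of the features.

**Lemma C.3.** Let $C$ be large. If $h_C(M)\ge M^{1-a}$, then $K\succeq c\,h_C(M)\operatorname{diag}(1/r_l)$ with high probability.

*Proof.* By Lemma F.2 and Gaussian tails, with high probability all $l\ne l'$ satisfy
$$r_l^2(1-\rho_{ll'}^2)\ge\delta^2:=c\log^{1-a}M,\qquad r_l\le M^{1/3}.$$
Put $\xi^2:=2(a+2)\delta^{-2}\log M\asymp\log^aM$. Since $r_l\ge\delta$, we have $r_l^2\xi^2\ge4$.

Call $l$ *active* at degree $k$ if $k\ge r_l^2\xi^2$. For active $l$ and any $l'\ne l$,
$$|\rho_{ll'}|^k\le e^{-k\delta^2/(2r_l^2)}\le M^{-a-2}.$$
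Set to zero the off-diagonal entries of $\Omega_k$ in active rows and columns. This changes $\Omega_k$ by at most $M^{-a-1}$ in operator norm. What remains is the direct sum of an identity matrix and a principal submatrix of $\Omega_k$. Hence
$$\Omega_k\succeq\operatorname{diag}(\mathbf 1\{l\text{ active}\})-M^{-a-1}I.$$
Summing over $k$ gives
$$K\succeq\operatorname{diag}\Big(\sum_{k\ge r_l^2\xi^2}c_k(r_l)^2-M^{-a-1}\|f_{u_l}\|^2\Big).$$
By (4), monotonicity and the substitution $\eta=2\sqrt k/r_l$,
$$\sum_{k\ge r_l^2\xi^2}c_k(r_l)^2\gtrsim\int_{r_l^2\xi^2+2}^\infty\frac{m(2\sqrt k/r_l)^2}{r_l^2\sqrt k}\,dk\ge\frac{h(3\xi)}{r_l}\ge\frac{h_C(M)}{r_l}.$$
The subtracted term is $\lesssim M^{-a-1}(1+r_l^2)\lesssim M^{-a}/r_l$, which is negligible for large $M$. ∎

**Lemma C.4.** With high probability, $\mathsf{Approx}\gtrsim\kappa_-^\alpha$.

*Proof.* The features span at most $M$ dimensions. By Ky Fan's inequality, $\mathsf{Approx}\ge\sum_{j>M}\mu_j(W)\gtrsim M^{-a\alpha}$ for every sketch. This suffices unless $h_C(M)\ge M^{1-a}$, which we now assume.

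Put $\kappa:=c\,h_C(M)/M\lesssim1$. Orthogonality of Hermite degrees and Lemma C.3 give
$$L(v)\ge\Big\|H^{1/2}w^*-\frac\beta{\sqrt M}\sum_lv_lu_l\Big\|^2+\kappa\sum_l\frac{v_l^2}{r_l}.$$
This is a ridge problem in the variables $v_l/\sqrt{r_l}$. Let $T':=\beta^2M^{-1}\sum_lr_lu_lu_l^\top$. Minimizing and averaging over $w^*$ gives, for every $k$,
$$\mathsf{Approx}\ge\sum_i\omega_i\big[(I+T'/\kappa)^{-1}\big]_{ii}\ge\sum_{i>k}\omega_i(1-T'_{ii}/\kappa).$$
For fixed $k$, Lemma F.1 gives $\sum_{i>k}\omega_iT'_{ii}\lesssim\lambda_k\sum_{i>k}\omega_i$ with high probability. Taking $k=\lceil C\kappa^{-1/a}\rceil$ yields $\mathsf{Approx}\gtrsim k^{1-b}\asymp\kappa^\alpha$. ∎

## D Bias error

The upper bound is (6). The lower bound is as follows.

**Lemma D.1.** Let $\gamma R^2\le1/4$. With probability at least $1-Ce^{-cM}$, $\mathsf{Approx}+\mathsf{Bias}\gtrsim\tau^{-\alpha}$.

*Proof.* On the event of Lemma A.2, we have $p_0(\lambda)^2\ge1-2\Gamma_0\lambda\ge1-6\tau\lambda$ on the spectrum of $T_M$. Also, $(T_M)_{ii}=\beta^2M^{-1}\sum_l(u_l^{(i)})^2$. By (6) and Lemma F.1, for fixed $k$,
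$$\mathsf{Approx}+\mathsf{Bias}\ge\sum_{i>k}\omega_i\big(1-6\tau(T_M)_{ii}\big)\ge(1-12\beta^2\tau\lambda_k)\sum_{i>k}\omega_i .$$
Take $k=\lceil C\tau^{1/a}\rceil$. ∎

## E Variance error

We prove part 3 of Theorem 5.1.

### E.1 An upper bound

Clearly $D\le M$ and $D\lesssim\Lambda_M:=\log\det(I+\tau T_M)$. By Lemma C.2, it suffices to show that $\Lambda_M\le\Lambda(1/\tau)+\tau^{1/a}$ with high probability.

If $\tau>M^{1/4}$, this follows from (8) and Markov's inequality. If $\tau\le M^{1/4}$, concavity of $\log\det$ gives
$$\Lambda_M\le\Lambda(1/\tau)+\tau\operatorname{tr}\big((I+\tau T)^{-1}(T_M-T)\big).$$
The trace is a centered average of independent variables lying in $[0,C(1+r_l^2)]$. By Bernstein's inequality, it is at most $M^{-1/4}$ with probability at least $1-e^{-c\sqrt M}$. ∎

### E.2 A lower bound

Choose constants $0<r_-<r_+$ with $\mathbb P(r_-\le\|u\|\le r_+)\ge3/4$. With high probability, the set $\mathcal I:=\{l:r_-\le r_l\le r_+\}$ has at least $M/2$ elements.

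*First term.* By (3), $\Sigma\succeq\beta^2SHS^\top$. Lemma F.3 gives $D\gtrsim\min\{M,\tau^{1/a}\}$.

*Second term.* If $h_C(M)<M^{1-a}$, it is at most the first term. Otherwise, $\Sigma\succeq K/M$ and Lemma C.3 show that $|\mathcal I|$ eigenvalues of $\Sigma$ are $\gtrsim h_C(M)/M$.

*Third term.* Let $j:=\lfloor J/16\rfloor$. If $j<2$, the term is $O(1)$ and is covered by the first one. So assume $j\ge2$. With $\hat u_l:=u_l/r_l$, define the trace-one operators
$$\Psi_k:=|\mathcal I|^{-1}\sum_{l\in\mathcal I}(\hat u_l\hat u_l^\top)^{\otimes k}.$$
The nonzero eigenvalues of $\Psi_k$ are those of $(\Omega_k)_{\mathcal I,\mathcal I}/|\mathcal I|$. Let $\mathrm{top}_k(j)$ be the sum of the $j$ largest. We will find a degree at which a definite amount of trace lies just beyond position $j$.

Let $k_*\asymp\log^aj$ be even, with a large implied constant. Then
$$\operatorname{tr}\Psi_{k_*}^2\le\frac2M+4U,\qquad U:=M^{-2}\sum_{l\ne l'}\exp\big(-k_*r_l^2(1-\rho_{ll'}^2)/r_+^2\big).$$
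By Lemma F.2, $\mathbb EU\le j^{-4q-7}$. It follows that $U\le1/(32j)$ with high probability. For $j\ge M^{1/4}$, use Markov's inequality. For $j<M^{1/4}$, use McDiarmid's inequality with differences $2/M$.

Thus $\operatorname{tr}\Psi_{k_*}^2\le1/(4j)$, and Cauchy–Schwarz gives $\mathrm{top}_{k_*}(j)\le1/2$. Since $\mathrm{top}_0(j)=1$, some even $k\le k_*-2$ satisfies
$$\mathrm{top}_k(j)-\mathrm{top}_{k+2}(j)\ge1/k_* .$$

Let $\Pi$ project onto the top $j$ eigenvectors of $\Psi_k$, and let $\Pi_d$ project $\ell^2$ onto its first $d$ coordinates. Test $\Psi_{k+2}$ against $\Pi\otimes\Pi_d\otimes\Pi_d$. With Lemma F.1, this gives
$$\mathrm{top}_{k+2}(jd^2)\ge\mathrm{top}_k(j)-\frac2{|\mathcal I|}\sum_{l\in\mathcal I}\|(I-\Pi_d)\hat u_l\|^2\ge\mathrm{top}_k(j)-Cd^{1-a}.$$
Take a deterministic $d\asymp k_*^{1/(a-1)}$ with $Cd^{1-a}\le1/(2k_*)$. The eigenvalues of $\Psi_{k+2}$ in positions $j+1,\dots,jd^2$ then sum to at least $1/(2k_*)$. Hence $\mu_j(\Psi_{k+2})\ge1/(2k_*jd^2)$.

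By (3), (4) and (7),
$$\mu_j(\Sigma)\ge\frac12\min_{l\in\mathcal I}c_{k+2}(r_l)^2\,\mu_j(\Psi_{k+2})\gtrsim\frac{m(2\sqrt{k_*}/r_-)^2}{j\,k_*^{3/2}d^2}\gtrsim\frac{h_C(J)^2}{j\log^CJ}.$$
Finally, $D\ge j\min\{1,\tau\mu_j(\Sigma)\}^2$ and $\tau\ge j$. This gives the third term after enlarging $C$. ∎

## F Concentration lemmas

**Lemma F.1.** Let $t_i\ge0$ be deterministic, with $B:=\sum_it_i\lambda_i<\infty$. Put $Y_l:=\sum_it_i(u_l^{(i)})^2$. Then $M^{-1}\sum_lY_l\le2B$ with probability at least $1-e^{-cM}$, and $M^{-1}\sum_lr_lY_l\lesssim B$ with high probability.

*Proof.* The variable $Y_l/B$ is a convex combination of $\chi^2_1$ variables, so Bernstein's inequality gives the first claim. Each moment of $r_lY_l/B$ is bounded by a constant. The Marcinkiewicz–Zygmund and Markov inequalities give the second claim. ∎

**Lemma F.2.** For $l\ne l'$ and $t>0$,
$$\mathbb E\exp\big(-t\,r_l^2(1-\rho_{ll'}^2)\big)\le Ce^{-ct^{1/a}}.$$
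Consequently $\mathbb E\|u\|^{-1}<\infty$, and $\min_{l\ne l'}r_l^2(1-\rho_{ll'}^2)\gtrsim\log^{1-a}M$ with high probability.

*Proof.* Condition on $u_{l'}$. Then $r_l^2(1-\rho_{ll'}^2)$ is the squared norm of the projection of $u_l$ onto $u_{l'}^\perp$. By interlacing, the $i$-th covariance eigenvalue of this Gaussian vector is at least $\lambda_{i+1}$. The expectation is therefore at most $\prod_{i\ge2}(1+2t\lambda_i)^{-1/2}$. Keeping the factors with $t\lambda_i\ge1$ proves the bound.

The identity $r^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tr^2}dt$ gives the first consequence.

For the second, take $t=(A\log M)^a$. By Markov's inequality, a given pair has $r_l^2(1-\rho_{ll'}^2)\le\frac c2t^{1/a-1}$ with probability at most $CM^{-cA/2}$. Choose $A$ large and take a union bound over pairs. ∎

**Lemma F.3 (Lin et al., 2024, Lemma 6.2).** Let $\lambda_i\asymp i^{-a}$ with $a>1$, and let $S$ have $M$ rows and independent $\mathcal N(0,1/M)$ entries. With probability at least $1-Ce^{-cM}$, $\mu_j(SHS^\top)\asymp j^{-a}$ for all $j\le M$.
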